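# One Contour: A Short Proof of the QUILL Theorem for Tanh MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A tanh MLP with equispaced centers and one shared slope can approximate an analytic function almost to machine precision. The QUILL theorem makes this quantitative: the error decays geometrically in the width down to an aliasing and rounding floor, while the $\ell_1$ norm of the readout stays bounded. Its proof, however, is long. It represents the target by a continuous network, discretizes that network, expands the boundary errors in power series, and inverts a Vandermonde system. We obtain the finite network directly from **one application of the residue theorem**. The integrand contains a Poisson kernel whose poles produce the neurons and whose imaginary translates sum to one. A partial-fraction identity then gives both the accuracy and the size of the boundary correction, and one inequality about rounding handles both sampling and input quantization. This proves the full theorem, for the same algorithm and under the same hypotheses, with no constant enlarged.

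## 1 Introduction

Shallow networks approximate analytic functions at a geometric rate (Mhaskar, 1996). In floating-point arithmetic, such a rate is useful only if the output weights stay moderate. The main theorem of the QUILL paper (Anonymous, 2026; cited below as [Q]) provides both properties for a prescribed tanh dictionary whose readout is fitted from samples. It appears there as Theorem 3.1 and, in precise form, as Theorem A.1.

The first difficulty in proving it is discretization. The argument in [Q] uses one contour integral to write the target as a continuous mixture of neurons. It uses a second to compare that mixture with its midpoint rule. Each integral leaves boundary terms.

The second difficulty is the boundary. Only $O(\sqrt W)$ of the $W$ centers lie outside the domain. These *halo* centers must cancel the boundary terms to accuracy $e^{-cW}$ using bounded weights. In [Q] this takes four moment sequences, a Padé-type truncation estimate, and a separate coefficient calculation with symmetric polynomials.

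**We bypass the continuous network.** A suitable integrand has the finite network among its residues, so no quadrature error has to be analyzed. Each boundary term is then an average of a single elementary kernel, and it suffices to correct that kernel.

This paper contributes:

- **A direct residue identity (Section 3.1):** One contour yields the weights, the aliasing term, and the boundary terms.
- **A boundary correction without series (Appendix A.2):** One rational identity bounds both the error and the halo weights. The reference network needs two short lemmas in place of seven intermediate results.
- **The full finite-precision theorem (Section 3.2, Appendix A.3):** Treating sampling as a form of rounding gives the continuous error bound with the allowances of [Q] unchanged.

## 2 Related Work

**Constructive approximation with prescribed features.** Deng et al. (2026) present a quasi-interpolant MLP of logarithmic size and identify the role of the relative bandwidth. The only proof of the QUILL theorem that we know is the one in [Q]. We keep its interior weights, its use of a coth kernel on a rectangle, and its idea of correcting with the outer half of the halo. Exterior centers also appear in the Gaussian least-squares method of Adcock et al. (2022). Bi & Deng (2026) correct the last retained coefficient to cancel the leading part of a discarded tail. The last two works prove algebraic rates for Sobolev targets.

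**Contour integrals and rational approximation.** The function $H$ below is the classical kernel for contour analysis of the trapezoidal rule (see Javed & Trefethen, 2014), and [Q] uses it for that purpose. Our change is to use a difference of two shifts of $H$ as a partition of unity. An exponential substitution turns sigmoids into rational functions (Huybrechs & Trefethen, 2024). In that variable, our halo identity is Hermite's remainder formula for the Cauchy kernel (Walsh, 1969), also familiar from skeleton decompositions (Moussa, 2019). It gives the Padé-type approximant of [Q] in closed form for one kernel. Herremans et al. (2023) similarly replace distant poles by $O(\sqrt N)$ terms.

**Recovery from samples.** The truncated-SVD estimate is standard (Adcock & Huybrechs, 2020), and we follow [Q] in applying it and in approximating the residual by a polynomial on each cell. We include the short proofs. Apart from elementary complex analysis, linear algebra, and basic Legendre identities, we quote only the Chebyshev truncation bound stated in Appendix A.3. No lemma of [Q] is assumed.

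## 3 Constructing the Network from Residues

### 3.1 Window construction

**The dictionary.** On $\Omega=[-1,1]$, fix $0<\lambda\le1$ and $a_H>0$, and set

$$h=\frac2N,\qquad x_j=-1+jh,\qquad \gamma=\frac\lambda h,\qquad R=\lceil a_H\sqrt N\rceil,\qquad W=N+2R+1.$$

A readout $c=(b,w_{-R},\dots,w_{N+R})$ defines the network

$$q_c(x)=b+\sum_{j=-R}^{N+R}w_j\tanh\big(\gamma(x-x_j)\big).\tag{1}$$

**A periodicity viewpoint.** Put $d=\pi/(2\gamma)$. Every network (1) has period $2id$, with poles only at the points $x_j+id$ modulo that period. This suggests making the target periodic in the imaginary direction, using a partition of unity with those poles. Define

$$H(z)=\frac1{1-e^{-2\pi i(z+1)/h}},\qquad P(z)=H(z-id)-H(z+id).\tag{2}$$

On the real line, $P$ is the Poisson kernel with period $h$ and radius $e^{-\pi^2/\lambda}$. Its translates by multiples of $2id$ telescope to one.

**Construction.** Integrate $f(z)P(z)\,\gamma\coth(\gamma(z-x))$ around a rectangle enclosing the centers. There are four contributions:

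- The poles of $P$ give the neurons, with weights $(\lambda/\pi)\operatorname{Im}f(x_j+id)$.
- The poles of coth give $f(x)$ plus the aliasing term.
- The horizontal sides are exponentially small because $P$ is.
- The vertical sides are averages of neurons with complex centers, which the halo can reproduce.

### 3.2 The full guarantee is retained

Write $\|g\|_{2,\Omega}^2=\frac12\int_{-1}^1|g|^2$.

**Theorem 3.1 (The QUILL theorem, informal).** *Let $f:\Omega\to\mathbb R$ extend to a bounded analytic function near $\Omega$. For admissible geometry, and under the sampling and arithmetic conditions of [Q], the network $\widehat q$ computed by reference-scaled truncated SVD and its readout $\widehat c$ satisfy*

$$\|f-\widehat q\|_{2,\Omega}\le C_fe^{-c_{\rm app}W}+\frac{C_f}{W}e^{-\pi^2/\lambda}+\epsilon_{\rm rec},\qquad \|\widehat c\|_1\le C_{\rm out}+e_c.\tag{3}$$

*The constants $C_f,c_{\rm app},C_{\rm out}>0$ do not depend on $W$. The terms $\epsilon_{\rm rec}$ and $e_c$ are the numerical allowances of [Q].*

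Appendix A states all hypotheses and constants and gives the proof. Solving (3) for $W$ gives the width bound.

**Corollary 3.1.1 (Logarithmic width).** *Under these conditions, suppose the aliasing term and $\epsilon_{\rm rec}$ sum to at most $\varepsilon_0<\varepsilon$. Then the error is at most $\varepsilon$ whenever $W\ge c_{\rm app}^{-1}\log\big(C_f/(\varepsilon-\varepsilon_0)\big)$.*

| Step | Proof in [Q] | This proof |
|---|---|---|
| Interior | Density bound, continuous representation, midpoint identity, quadrature bounds | Properties of $P$ and one residue identity |
| Boundary | Moment series, Padé-type estimate, inverse-Vandermonde bound | One partial-fraction identity |
| Sampling and input rounding | Three inverse inequalities and a trapezoidal estimate | One lemma, applied twice |

Table 1: Ingredients of the two proofs.

## 4 Discussion

The proof explains the two scales in the theorem. The aliasing factor $e^{-\pi^2/\lambda}$ is the size of the window one period away from the real axis. A square-root halo suffices because the boundary remainder is a product of about $R/2$ factors with geometric mean at most $e^{-\lambda R}$.

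Our bound for the reference network has exponent $2c_{\rm app}$, although neither proof optimizes constants. The argument uses the imaginary period of tanh and does not address the separate GELU and SiLU extensions in [Q].

## A Proof of the Construction Theorem

Section A.1 records the setting of [Q]. Section A.2 builds an accurate network with small weights. Section A.3 shows that the computed network inherits both properties.

### A.1 Setup and theorem statement

**Target and geometry.** Let $\delta,\Delta,B>0$. The target $f$ is real on $I_\Delta=[-1-\Delta,1+\Delta]$, and it is holomorphic with $|f|\le B$ on $\{z:\operatorname{dist}(z,I_\Delta)<\delta\}$. The dictionary (1) is *admissible* if

$$(R+\tfrac12)h\le\Delta,\qquad \gamma\delta\ge4\pi,\qquad \lambda R\ge2\log2,\qquad N\ge16\max\{1,a_H^2\}.\tag{A.1}$$

Every target in Theorem 3.1 belongs to such a class, and (A.1) holds for all large $N$. The last condition gives $R\le N/4+1$, so $W\le2N$. We use throughout

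$$d=\frac{\pi}{2\gamma}=\frac\pi{\lambda N}\le\frac\delta8,\qquad \theta=e^{-\pi^2/\lambda}=e^{-2\pi d/h}<10^{-4},\qquad c_{\rm app}=\tfrac18\min\{\pi\delta,\lambda a_H^2\}.$$

Fix any error level

$$E\ \ge\ E^\star:=\frac{\pi B}{\lambda\delta}\Big(e^{-2c_{\rm app}W}+\frac{34\,\theta}{W}\Big).\tag{A.2}$$

**Envelopes.** Put $m=\lceil R/2\rceil$ and, for $1\le k\le m$,

$$r_k=e^{-(2k-1)\lambda},\qquad L_k=r_k\prod_{\substack{1\le l\le m\\ l\ne k}}\frac{1+r_l}{|1-r_l/r_k|},\qquad D_\lambda=\frac\pi{2\lambda}+\frac{4\log2}\pi.$$

Give each center the envelope $\alpha_j=h/(2(\delta-d))$, increased by $hD_\lambda L_k/(2\delta)$ at the $k$th center from either end. Give the bias the envelope $\alpha_b=1+\sum_j\alpha_j$. These are exactly the envelopes by which the algorithm of [Q] scales its columns; multiplying out the denominators of $L_k$ gives its formula (A.56).

Their total $K=\alpha_b+\sum_j\alpha_j$ is bounded independently of width. Indeed, $|1-r_l/r_k|\ge1-e^{-2|k-l|\lambda}$, and each value of $|k-l|$ occurs at most twice. Hence

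$$\sum_kL_k\le C_\lambda:=\frac1{2\sinh\lambda}\prod_{l\ge1}\frac{1+e^{-(2l-1)\lambda}}{(1-e^{-2l\lambda})^2}<\infty.$$

Since $Wh\le2(1+\Delta)$ and $h\le1/8$,

$$K\le1+\frac{4(1+\Delta)}\delta+\frac{C_\lambda D_\lambda}{4\delta}.\tag{A.3}$$

**Numerical conditions.** The samples are $z_i=-1+ih/s$ for $0\le i\le Ns$. Let $M=Ns+1$ and $\|g\|_X^2=M^{-1}\sum_i|g(z_i)|^2$. Let $A$ be the matrix of the $n=W+1$ features, including the constant, at these points. Set

$$D=\operatorname{diag}(\sqrt\alpha),\qquad F=\frac{AD}{\sqrt M},\qquad y=\frac{(f(z_i))_i}{\sqrt M},\qquad S=B\sqrt K.$$

We use the following hypotheses of [Q, Theorem A.1].

**(C1) Solver.** There are $F_0,y_0$ and a cutoff $\tau>0$ such that

$$\|F-F_0\|_2\le a_W,\qquad \|y-y_0\|_2\le b_W,\qquad \|\widehat c-DF_0^+y_0\|_1\le e_c.$$

Here $F_0^+$ is the pseudoinverse that retains only singular values above $\tau$. For allowances $\epsilon_E,\rho_W\ge0$, the cutoff obeys

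$$\eta\le\tau S\le\eta+\rho_W,\qquad \eta=E+\epsilon_E+a_WS+b_W.$$

**(C2) Sampling.** For some $\varrho>1$ and integer $p\ge1$,

$$\lambda(\varrho-\varrho^{-1})\le\pi,\qquad \tfrac h4(\varrho+\varrho^{-1})<\delta,\qquad s\ge2(p+1)^2.$$

**(C3) Evaluation.** An input $x\in\Omega$ is rounded to nearest and clamped to $\Omega$, giving $Q(x)$ with $|Q(x)-x|\le\xi$. The points $x_0,\dots,x_N$ are representable. Each feature is evaluated at $Q(x)$ with error at most $\epsilon_\phi$. The output $\widehat q(x)$ is formed by rounded products and pairwise summation. Rounding a value $t$ costs at most $\mathsf u|t|+\mu$, and $k_n\mathsf u<1$ for $k_n=1+\lceil\log_2n\rceil$.

**Allowances.** As in [Q], define

$$\begin{aligned}
T&=2BK+e_c,& \Delta_{\rm rec}&=2\epsilon_E+4a_WS+3b_W+\rho_W+e_c,\\
R_X&=2E+\Delta_{\rm rec},& c_M&=\sqrt{2M/(M-1)}\le2,\\
e_p&=\frac{2(B+T)}{\varrho-1}\varrho^{-p},& \chi&=\frac{2p^2(p+1)\xi}{h},
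\end{aligned}$$

$$E_{\rm ev}=\epsilon_\phi T+\frac{k_n\mathsf u(1+\epsilon_\phi)T+(2n-1)\mu}{1-k_n\mathsf u},$$

$$\epsilon_{\rm rec}=c_M\Delta_{\rm rec}+(1+\sqrt2)e_p+\chi\big(c_MR_X+\sqrt2e_p\big)+\frac{B\xi}\delta+E_{\rm ev}.\tag{A.4}$$

**Theorem A.1 (Approximation and recovery).** *Under (A.1) and (C1)–(C3),*

$$\|\widehat c\|_1\le2BK+e_c,\qquad \|f-\widehat q\|_{2,\Omega}\le4E+\epsilon_{\rm rec}.$$

The choice $E=\frac{128\pi B}{\lambda\delta}\big(e^{-c_{\rm app}W}+\theta/W\big)$ satisfies (A.2). It gives [Q, Theorem A.1] exactly, with $C_f=512\pi B/(\lambda\delta)$. By (A.3), Theorem 3.1 follows.

### A.2 The reference network

Let $a=x_{-R}-h/2$. The interval $[a,-a]$ lies in $I_\Delta$, has length $Wh$, and contains exactly the $W$ grid points used in (1).

**The window.** We first record the properties of (2).

**Lemma A.2 (Window).** *The function $P$ is even and has the following properties.*

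1. *Its poles are $x_j\pm id$ for $j\in\mathbb Z$. They are simple, with residues $\pm h/(2\pi i)$.*
2. *For real $x$, $\sum_{\ell\in\mathbb Z}P(x+2id\ell)=1$.*
3. *If $|\operatorname{Im}z|\ge2d$, then $|P(z)|\le2e^{-2\pi(|\operatorname{Im}z|-d)/h}$.*
4. *The function $t\mapsto P(a+it)/(2d)$ is the density of a real random variable $Y$. The phase $e^{2i\gamma Y}$ is uniform on the unit circle, and $2\,\mathbb E|Y|\le hD_\lambda\le2d$.*

*Proof.* Since $2/h$ is an integer, $H(-z)=1-H(z)$, so $P$ is even. The poles of $H$ are the $x_j$, each simple with residue $h/(2\pi i)$. This gives property 1.

The sum in property 2 telescopes to $H(x-i\infty)-H(x+i\infty)=1$.

For $\operatorname{Im}z\ge d$ we have $|H(z)|\le e^{-2\pi\operatorname{Im}z/h}/(1-\theta)$. Property 3 follows from evenness and $(1+\theta)/(1-\theta)\le2$.

Finally, $H(a+it)=1/(1+e^{2\pi t/h})$ is the tail $\Pr(Y_1>t)$ of a symmetric logistic variable with $\mathbb E|Y_1|=h\log2/\pi$. Thus $P(a+it)=\Pr(|Y_1-t|\le d)$. This is $2d$ times the density of $Y=Y_0+Y_1$, where $Y_0$ is independent and uniform on $[-d,d]$. The phase is uniform because $2\gamma Y_0$ is uniform on $[-\pi,\pi]$. Also $2\,\mathbb E|Y|\le d+2h\log2/\pi\le hD_\lambda$, and $hD_\lambda\le2d$ because $\lambda\le1$. □

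**The halo.** Put $u=e^{-2\gamma(x-a)}$. In this variable, the $k$th neuron from the left is rational:

$$\frac{r_k}{u+r_k}=\frac{1+\tanh(\gamma(x-x_{-R+k-1}))}2.\tag{A.5}$$

**Lemma A.3 (Halo).** *There are continuous functions $\beta_0,\dots,\beta_m$ on the unit circle, with $|\beta_k|\le L_k$ for $k\ge1$, such that for $|\zeta|=1$ and $x\in\Omega$,*

$$\Big|\frac1{1-\zeta u}-\beta_0(\zeta)-\sum_{k=1}^m\beta_k(\zeta)\frac{r_k}{u+r_k}\Big|\le e^{-\lambda R^2/2}.$$

*Proof.* The rational function

$$\Pi(u)=\zeta u\prod_{k=1}^m\frac{u(1+\zeta r_k)}{u+r_k}$$

equals $1$ at $u=1/\zeta$ and grows linearly at infinity. Hence $(1-\Pi(u))/(1-\zeta u)$ is bounded at infinity and has only the simple poles $-r_k$. Taking residues gives

$$\frac{1-\Pi(u)}{1-\zeta u}=\beta_0+\sum_{k=1}^m\beta_k\frac{r_k}{u+r_k},\qquad \beta_k=-\zeta r_k\prod_{l\ne k}\frac{1+\zeta r_l}{1-r_l/r_k}.$$

Thus $|\beta_k|\le L_k$, and setting $u=0$ gives $\beta_0=1-\sum_{k\ge1}\beta_k$.

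For $x\in\Omega$ we have $0<u\le e^{-(2R+1)\lambda}\le\frac12$. Since $\prod_kr_k=e^{-\lambda m^2}$, the error is

$$\Big|\frac{\Pi(u)}{1-\zeta u}\Big|\le\prod_{k=1}^m\frac{2u}{r_k}=(2ue^{\lambda m})^m\le e^{-\lambda Rm}\le e^{-\lambda R^2/2}.$$

Here we used $2\le e^{\lambda R/2}$ and $R/2\le m\le(R+1)/2$. □

**The contour.** The two lemmas now give the network.

**Theorem A.4 (Reference network).** *Under (A.1), there is a real readout $c^\star$ with $|c^\star|\le B\alpha$ in every coordinate and $\sup_\Omega|f-q_{c^\star}|\le E^\star$.*

*Proof.* Let $\sigma$ be the largest odd multiple of $d$ that is less than $\delta$. Then $\sigma\ge\delta-2d\ge3\delta/4$. On the strip $a\le\operatorname{Re}z\le-a$, let $\tilde f(z)=f(z)$ if $|\operatorname{Im}z|\le\sigma$, and $\tilde f(z)=0$ otherwise. Then

$$|\tilde f(x+it)-f(x)|\le\frac{2B|t|}\delta\qquad(x\in[a,-a],\ t\in\mathbb R).\tag{A.6}$$

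For $|t|\le\sigma$ this is Schwarz's lemma on the disc of radius $\delta$ about $x$. For $|t|>\sigma$ it follows from $|f(x)|\le B$.

*Residues.* Fix $x\in\Omega$ and let

$$J(x)=\frac1{2\pi i}\oint f(z)P(z)\,\gamma\coth\big(\gamma(z-x)\big)\,dz,$$

taken counterclockwise around $[a,-a]+i[-\sigma,\sigma]$. The enclosed poles are $x+2id\ell$ for $2d|\ell|<\sigma$, and $x_j\pm id$ for $-R\le j\le N+R$. They are distinct, and no pole lies on the contour.

The residue at $x+2id\ell$ is $(fP)(x+2id\ell)$. Since $\coth(v\pm i\pi/2)=\tanh v$, the pair $x_j\pm id$ contributes $-w_j^0\tanh(\gamma(x-x_j))$, where

$$w_j^0=\frac{\lambda}{2\pi i}\big[f(x_j+id)-f(x_j-id)\big],\qquad |w_j^0|\le\frac{Bh}{2(\delta-d)}.\tag{A.7}$$

The bound uses Cauchy's estimate $|f'|\le B/(\delta-d)$ on the segment joining the pair. The residue theorem and property 2 of Lemma A.2 give

$$\boxed{\,f(x)=\sum_{j=-R}^{N+R}w_j^0\tanh\big(\gamma(x-x_j)\big)+J(x)-\sum_{\ell\ne0}\big[\tilde f(x+2id\ell)-f(x)\big]P(x+2id\ell).}\tag{A.8}$$

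*Aliasing.* By (A.6) and property 3, the last sum has modulus at most

$$\sum_{\ell\ne0}\frac{4Bd|\ell|}\delta\cdot2\theta^{2|\ell|-1}=\frac{16Bd\,\theta}{\delta(1-\theta^2)^2}\le\frac{17Bd\,\theta}\delta.$$

*Horizontal sides.* Because $\gamma\sigma$ is an odd multiple of $\pi/2$, the coth factor on these sides is a real tanh and has modulus at most $1$. Each side has length $Wh$, and $\sigma-d\ge5\delta/8$. By property 3, the two sides contribute at most

$$\frac{2\lambda WB}\pi e^{-5\pi\delta N/8}\le\frac{2B}\delta e^{-\pi\delta N/2}.$$

The inequality uses $W\le2N$ and $Ne^{-\pi\delta N/8}\le8/(e\pi\delta)<1/\delta$.

*Vertical sides.* Take $Y$ from property 4, and put $\zeta=e^{2i\gamma Y}$ and $Z=\tilde f(a+iY)-f(a)$. Since $2\gamma d=\pi$, the left side contributes

$$\tfrac12\,\mathbb E\big[\tilde f(a+iY)\coth(\gamma(x-a-iY))\big]
=\mathbb E\Big[\tilde f(a+iY)\Big(\frac1{1-\zeta u}-\frac12\Big)\Big]
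=C+\mathbb E\Big[\frac Z{1-\zeta u}\Big].$$

Here $C$ does not depend on $x$, because uniformity of $\zeta$ gives $\mathbb E[1/(1-\zeta u)]=1$. By (A.6) and property 4,

$$\mathbb E|Z|\le\frac{BhD_\lambda}\delta\le\frac{2Bd}\delta.$$

Apply Lemma A.3 inside the expectation and use (A.5). Up to an error of at most $(2Bd/\delta)e^{-\lambda R^2/2}$, the left side is a constant plus a combination of the $m$ leftmost neurons. The $k$th weight satisfies

$$\big|\tfrac12\mathbb E[Z\beta_k(\zeta)]\big|\le\frac{BhD_\lambda L_k}{2\delta}.\tag{A.9}$$

Since $P$ is even, the contribution of the right side is the same expression for the target $f(-\,\cdot)$ at the point $-x$. The grid is symmetric, so the $m$ rightmost neurons reproduce it with the same bounds.

*Assembly.* Add these halo weights to the $w_j^0$, collect the constants in the bias, and take real parts. By (A.7) and (A.9), the resulting weights satisfy $|w_j^\star|\le B\alpha_j$. By (A.8), the uniform error is at most

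$$\frac B\delta\Big(2e^{-\pi\delta N/2}+4d\,e^{-\lambda R^2/2}+17d\,\theta\Big)\le E^\star.$$

For the last step, $N\ge W/2$ and $R^2\ge a_H^2N$ bound both exponentials by $e^{-2c_{\rm app}W}$. Also $2+4d\le\pi/\lambda$ and $d\le2\pi/(\lambda W)$.

If the error has no zero in $\Omega$, shift the bias until it first has one. This only decreases the error. Evaluating at a zero gives $|b^\star|\le B+\sum_j|w_j^\star|\le B\alpha_b$. □

### A.3 Recovery and continuous error

**Sampling as rounding.** Write $\|\cdot\|_I$ for the RMS norm on a cell $I=[x_j,x_{j+1}]\subset\Omega$.

**Lemma A.5 (Monotone rounding).** *Let $\nu:I\to I$ be nondecreasing with $|\nu(x)-x|\le\omega$. Every polynomial $G$ of degree at most $p$ satisfies*

$$\|G\circ\nu-G\|_I\le\omega\|G'\|_I\le\frac\omega h(p+1)\sqrt{p(p+2)}\;\|G\|_I.$$

*Proof.* By Cauchy–Schwarz, $|G(\nu(x))-G(x)|^2$ is at most $\omega$ times the integral of $|G'(t)|^2$ over $t$ strictly between $x$ and $\nu(x)$. For fixed $t$, the points $x$ in question lie within $\omega$ of $t$. By monotonicity they all lie on the same side of $t$, so they have measure at most $\omega$. Integrating in $x$ gives the first inequality.

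The second is the standard $L^2$ Markov inequality. For the Legendre polynomials $\mathsf P_j$, integration by parts gives $\int_{-1}^1(\mathsf P_j')^2=2\mathsf P_j'(1)=j(j+1)$. Expand $G$ in the orthonormal basis $\sqrt{2j+1}\,\mathsf P_j$, rescaled to $I$. Cauchy–Schwarz yields

$$\|G'\|_I^2\le\frac4{h^2}\sum_{j=1}^p\frac{(2j+1)j(j+1)}2\,\|G\|_I^2=\frac{p(p+1)^2(p+2)}{h^2}\|G\|_I^2.\qquad\square$$

We also use the Chebyshev truncation bound (Trefethen, 2019, Theorem 8.2). Consider the ellipse with foci at the endpoints of $I$ and semiaxes $\frac h4(\varrho\pm\varrho^{-1})$. If $g$ is holomorphic with $|g|\le\mathcal M$ inside it, then some polynomial of degree at most $p$ is uniformly within $2\mathcal M\varrho^{-p}/(\varrho-1)$ of $g$ on $I$.

**Proof of Theorem A.1.**

*Readout and sampled error.* Put $v^\star=D^{-1}c^\star$. Theorem A.4 gives $\|v^\star\|_2\le S$ and $\|y-Fv^\star\|_2\le E$. By (C1), the vector $r=y_0-F_0v^\star$ has norm at most $\eta\le\tau S$. For $v=F_0^+y_0$,

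$$v=F_0^+F_0v^\star+F_0^+r,\qquad y_0-F_0v=(F_0-F_0F_0^+F_0)v^\star+(\mathrm{Id}-F_0F_0^+)r.$$

The matrices $F_0^+F_0$ and $F_0F_0^+$ are orthogonal projections. Also $\|F_0^+\|_2\le1/\tau$ and $\|F_0-F_0F_0^+F_0\|_2\le\tau$. Therefore

$$\|v\|_2\le2S,\qquad \|y_0-F_0v\|_2\le\tau S+\eta\le2\eta+\rho_W.$$

Cauchy–Schwarz gives $\|\widehat c\|_1\le\sqrt K\|v\|_2+e_c\le T$, which is the first claim.

Let $g=f-q_{\widehat c}$. The features are bounded by $1$ on $\Omega$, so

$$\|g\|_X\le\|y-Fv\|_2+e_c\le2\eta+\rho_W+2a_WS+b_W+e_c=R_X.\tag{A.10}$$

*From samples to rounded inputs.* By (C2), each cell ellipse lies in the domain of $f$ and satisfies $\gamma|\operatorname{Im}z|\le\pi/4$. Every feature has modulus at most $1$ there, so $|g|\le B+T$. Hence on each cell $I$ there is a polynomial $G$ of degree at most $p$ with $|g-G|\le e_p$.

Let $\nu$ round to the nearest sample, with ties broken to the left. Both $\nu$ and $Q$ are nondecreasing and fix the cell endpoints, so both map $I$ into itself. Apply Lemma A.5 with $\omega=h/(2s)$ and with $\omega=\xi$. Since $\sqrt{p(p+2)}\le\min\{p+1,2p^2\}$,

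$$\|G\circ\nu-G\|_I\le\tfrac14\|G\|_I,\qquad \|G\circ Q-G\|_I\le\chi\|G\|_I.$$

Thus $\|G\circ Q\|_I\le\frac43(1+\chi)\|G\circ\nu\|_I$. As $\frac43<\sqrt2$,

$$\|g\circ Q\|_I\le e_p+\sqrt2(1+\chi)\big(\|g\circ\nu\|_I+e_p\big).$$

Each sample has a preimage under $\nu$ of length at most $h/s=2/(M-1)$, so $\sqrt2\,\|g\circ\nu\|_{2,\Omega}\le c_M\|g\|_X$. Minkowski's inequality over the cells and (A.10) give

$$\|g\circ Q\|_{2,\Omega}\le e_p+(1+\chi)\big(c_MR_X+\sqrt2e_p\big).\tag{A.11}$$

*Evaluation.* Write

$$f-\widehat q=(f-f\circ Q)+g\circ Q+(q_{\widehat c}\circ Q-\widehat q).$$

The first term is at most $B\xi/\delta$ by Cauchy's estimate.

In the third term, feature errors cost at most $\epsilon_\phi T$. The rest is the usual pairwise-summation count (Higham, 2002, Ch. 4). The products have absolute sum at most $(1+\epsilon_\phi)T$, each passes through at most $k_n$ roundings, and there are $2n-1$ roundings in all. Since $(1+\mathsf u)^{k_n}\le1/(1-k_n\mathsf u)$, the third term is at most $E_{\rm ev}$.

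Add these two bounds to (A.11) and use $c_MR_X\le4E+c_M\Delta_{\rm rec}$. The total is at most $4E+\epsilon_{\rm rec}$, with $\epsilon_{\rm rec}$ as in (A.4). □
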